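# On the hardness of identifying a few objects with a short decision tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ objects and a set of binary tests, the decision tree problem asks for a tree of minimum height, OPT, that identifies every object. The known proof of its logarithmic inapproximability examines a single path of the tree. We ask how much hardness remains when a tree has to identify only $n^\gamma$ objects of its own choice, for a constant $0<\gamma<1$. The greedy strategy does this with height $O((\log n)^\gamma)\cdot\mathrm{OPT}$. We show that no polynomial time algorithm achieves a smaller exponent, even when $\mathrm{OPT}\le(1+\varepsilon)\log n$, unless 3SAT with $\mu$ clauses can be solved in randomized time $2^{O(\mu^{1-\theta})}$ for some $\theta>0$. Under the same assumption, $\gamma$ is also the optimal exponent for identifying all objects with the help of $(1-\gamma)\log n$ arbitrary questions, and the maximum number of objects identifiable within a given height cannot be approximated within $n^{1-\varepsilon}$.

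*Keywords:* Approximation algorithms; Computational complexity; Decision trees

## 1. Introduction

Let $O$ be a set of $n$ objects and let $T$ be a collection of $m$ tests. A test is a subset of $O$, and it is true for the objects that belong to it. We assume that every two objects differ on some test. A decision tree is a binary tree with a test at each internal node. An object travels from the root to a leaf, going left when the current test is true and right otherwise. The objects that reach a common leaf form a *class*; empty leaves are not counted. The tree *identifies* the objects that are alone in their classes. The decision tree problem (DTP) asks for a tree of minimum height that identifies all objects, and we write OPT for this height. Logarithms are in base 2, so $\mathrm{OPT}\ge\log n$.

For example, let $O=\{o_1,\dots,o_4\}$. The tree that applies $\{o_1,o_2\}$ and then, if the outcome is true, applies $\{o_1\}$ has three classes and identifies two objects.

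DTP is NP-complete [10]. The greedy strategy, which splits the remaining objects as evenly as it can, has approximation ratio $\ln n$ [1,17]. Laber and Nogueira [11] reduced set cover to DTP and so ruled out the ratio $o(\log n)$ unless P = NP. With the theorem of Dinur and Steurer [6], their reduction rules out $(1-\varepsilon)\ln n$ [3]. Nearly logarithmic lower bounds are now also known, if W[1] $\ne$ FPT, for set cover instances with a small optimum [9,13], and these can be fed into the same reduction.

Thus the ratio in [11] cannot be improved much. However, the proof reads a cover from one path, and it says nothing about a tree that may give up on some objects. In the instances of [11], the largest set of the covering instance contains at least $n/(\mathrm{OPT}+1)$ objects, and all of them are identified after $1+\lceil\log n\rceil$ tests. One may therefore suspect that the hardness disappears once we are content with a small fraction of the objects.

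Here we show that it does not, and we find the rate at which it decreases. Fix $0<\gamma<1$. We consider two relaxations. In both, the height is compared with the optimum of the original problem.

* *Partial identification.* The tree has to identify $n^\gamma$ objects, which the algorithm may choose.
* *Free questions.* The tree has to identify all objects, but up to $(1-\gamma)\log n$ nodes of each path may ask about arbitrary subsets of $O$. Note that $\lceil\log n\rceil$ such questions would make the tests unnecessary.

For both relaxations, greedy trees give height $O(\mathrm{OPT}^\gamma\log n)$, and hence the ratio $O((\log n)^\gamma)$. Our main result is that the ratio $O((\log n)^{\gamma-\varepsilon})$ is impossible in polynomial time under the following assumption.

**Hypothesis H.** For no constant $\theta>0$ can the satisfiability of 3CNF formulas with $\mu$ clauses be decided, with bounded error, in randomized time $2^{O(\mu^{1-\theta})}$.

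This is the randomized form of the Almost-Exponential Time Hypothesis of Manurangsi [15, Hypothesis 3 and Lemma 4]. It is compatible with the refutation of the Exponential Time Hypothesis reported there.

More precisely, under Hypothesis H it is hard to tell whether all $n$ objects can be identified with height $(1+\varepsilon)\log n$, or whether *every* set of at least $n^\gamma$ objects, taken as an instance of its own, needs height greater than $(\log n)^{1+\gamma-\varepsilon}$. It follows that the maximum number of objects identifiable within a given height cannot be approximated within $n^{1-\varepsilon}$. The corresponding variant of set cover, maximum coverage, has a constant factor approximation.

Two earlier results are close to our question. Li, Liang and Mussmann [12] bounded the average depth of the greedy tree, and their bound implies that it identifies half of the objects within depth $O(\log n/\log\log n)\cdot\mathrm{OPT}$. Manurangsi [16] proved conditional hardness of approximation for the Littlestone dimension, which is the largest height of a complete tree with no empty leaf. His positive instances supply a short tree for a small subset of the objects, while we need one for all of them.

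Section 2 analyzes the greedy strategy. Section 3 turns graphs into instances of DTP, and Section 4 constructs the graphs and proves the main theorem. All fixed parameters are rational, and the constants in the $O$-notation may depend on them.

## 2. The greedy strategy

Let $h=\mathrm{OPT}$. We begin with the observation behind the usual analysis of the greedy strategy [1,17].

**Fact 1.** *Every set $S\subseteq O$ with $|S|\ge2$ is split by some test into two parts, each of size at least $|S|/(2h)$.*

**Proof.** Walk down an optimal tree, giving each test the outcome that it has on the majority of $S$. At most one object of $S$ follows this path to its end. Hence one of the tests on the path has at least $(|S|-1)/h\ge|S|/(2h)$ objects of $S$ in its minority. $\square$

**Lemma 1.** *Let $0<\sigma<1$ and $H=(2h)^\sigma\log(2n)/(1-2^{\sigma-1})$. For every nonempty $S\subseteq O$, at least $|S|^\sigma/2$ objects have depth at most $H$ in the greedy tree for $S$.*

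**Proof.** Let $x_0=1/(2h)$ and $\rho=x_0^\sigma+(1-x_0)^\sigma$. We claim that
$$\sum_{o\in S}\rho^{-\mathrm{depth}(o)}\ge|S|^\sigma .$$
This is clear for $|S|=1$. Otherwise, by Fact 1, the root splits $S$ in proportions $x$ and $1-x$ with $x_0\le x\le1/2$. By induction, the sum is at least $\rho^{-1}(x^\sigma+(1-x)^\sigma)|S|^\sigma$. The claim follows because $x^\sigma+(1-x)^\sigma$ increases on $[0,1/2]$.

Since $1\le\rho\le2$, we have
$$\log\rho\ge\rho-1\ge x_0^\sigma-x_0\ge x_0^\sigma(1-2^{\sigma-1}),$$
and so $\rho^{-H}\le1/(2n)$. The objects deeper than $H$ contribute at most $1/2$ to the sum in total, and each other object contributes at most 1. Hence there are at least $|S|^\sigma-1/2\ge|S|^\sigma/2$ other objects. $\square$

**Theorem 1.** *Fix $0<\gamma<1$. In polynomial time one can construct*

*(a) a tree that identifies at least $n^\gamma$ objects, and*

*(b) a tree with at most $(1-\gamma)\log n$ free questions on each path that identifies all objects,*

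*both of height $O(\mathrm{OPT}^\gamma\log n)$, which is $O((\log n)^\gamma)\cdot\mathrm{OPT}$.*

**Proof.** Let $C=\log(8/(1-\gamma))$ and $\sigma=\gamma+C/\log n$. We may assume that $n$ is large enough that $\sigma\le(1+\gamma)/2$. Since $h\le n$, the value $H$ of Lemma 1 is $O(h^\gamma\log n)$. The greedy tree for $O$, cut at depth $H$, identifies at least $n^\sigma/2\ge n^\gamma$ objects. This gives (a).

For (b), remove the objects of depth at most $H$, build the greedy tree for the remaining ones, and repeat. A round that starts with $s$ objects removes at least $s^\sigma/2$ of them. By concavity, it decreases $s^{1-\sigma}$ by at least $(1-\sigma)/2$. The number of rounds is therefore at most $2n^{1-\sigma}/(1-\sigma)\le n^{1-\gamma}/2$. At most $(1-\gamma)\log n$ free questions find the round in which the unknown object was removed, and we then apply the tree of that round, cut at depth $H$.

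The algorithm does not know $H$, but it can try every depth up to $n$ and keep the least one that works. Finally, $h\ge\log n$ gives $h^\gamma\log n\le h(\log n)^\gamma$. $\square$

Theorem 1 explains why we assume more than P $\ne$ NP. If $\mathrm{OPT}\ge(\log n)^{1/(1-\gamma)}$, it gives a constant ratio. Otherwise, exhaustive recursion finds an optimal tree in time $(2m)^{\mathrm{OPT}}\mathrm{poly}(n,m)$. Thus no unbounded ratio is NP-hard for either relaxation, unless NP has quasi-polynomial time algorithms.

## 3. The reduction

We call a graph *$(k,K)$-sparse* if every nonempty set of at most $K$ vertices contains a vertex with fewer than $k$ neighbors in that set. We define a reduction that maps graphs with a large clique to instances with a short tree, and sparse graphs to instances in which short trees have few classes.

The objects will be strings of bits. A test will reveal a bit only if it correctly guesses a field element attached to the object. A large clique makes these elements easy to predict, while in a sparse graph they have to be guessed one at a time.

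Let $G$ be an $r$-partite graph with parts $V_1,\dots,V_r$ and $M$ vertices. Let $a$ and $k$ be positive integers with $a<r$, and let $\mathbb F$ be a field of size $q\ge r$. We identify $1,\dots,r$ with distinct elements of $\mathbb F$. The instance $I(G)$ is defined as follows.

*Objects.* A *type* is an increasing $a$-tuple from $\{1,\dots,r\}$, so there are $N=\binom ra$ types. The type $x(Q)$ of a clique $Q$ with $a$ vertices lists the parts that $Q$ meets. The objects are the $n=2^N$ functions $o$ from types to $\{0,1\}$.

*Keys.* Let $\mathcal P$ be the space of polynomials over $\mathbb F$ in $a$ variables with degree less than $k$ in each variable. Its dimension is $k^a$. A *key* $w$ assigns a polynomial $w_v\in\mathcal P$ to each vertex $v$. Each object $o$ receives an independent, uniformly random key $w(o)$.

*Forms.* We use two kinds of linear forms on the space of keys. A *coordinate form* returns one coefficient of one polynomial $w_v$. The *clique form* of an $a$-clique $Q$ is
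$$f_Q(w)=\sum_{v\in Q}w_v(x(Q)).$$

*Tests.* For each coordinate form $f$ and each $z\in\mathbb F$, there is a *key test*
$$\{o: f(w(o))=z\}.$$
For each $a$-clique $Q$ and each $z\in\mathbb F$, there is a *clique test*
$$\{o: f_Q(w(o))=z\ \text{ and }\ o(x(Q))=1\}.$$
Each test thus has a form and a value, and $m\le q(Mk^a+M^a)$.

Let $d=\lceil N/\log q\rceil$. We call the keys *good* if they are distinct and every system of $d$ equations $f(w)=z$, with linearly independent coordinate or clique forms, is satisfied by the keys of at most $2N^2$ objects. Distinct keys ensure that every two objects differ on some test.

**Fact 2.** *If $M\ge3N$ and $m\le n$, then the keys are good with probability at least $1-2/n$.*

**Proof.** Two keys coincide with probability at most $n^2q^{-M}\le1/n$. A key satisfies a given system with probability $q^{-d}\le1/n$. Hence $L=2N^2$ or more keys satisfy it with probability at most $\binom nLn^{-L}\le1/L!\le2^{1-L}$. There are at most $m^d\le2^{N^2}$ systems, and $2^{1-N^2}\le1/n$. $\square$

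**Lemma 2.** *If $G$ has a clique with $r$ vertices, then $\mathrm{OPT}\le rk^aq+N$.*

**Proof.** Apply all the key tests of the $r$ vertices of the clique. This determines their polynomials in the key of the unknown object $o$. For each type $x$, the clique contains an $a$-clique $Q$ of type $x$, and we now know $z=f_Q(w(o))$. The clique test of $Q$ and $z$ reveals $o(x)$. $\square$

We turn to sparse graphs. The next lemma derives independence from sparsity, as in Siegel's construction of hash functions [19].

**Lemma 3.** *If $G$ is $(k,a(d+1))$-sparse, then the forms of any $d+1$ or fewer $a$-cliques with distinct types are linearly independent.*

**Proof.** Suppose that $\sum_Q\alpha_Qf_Q=0$, where the sum ranges over a nonempty family of such cliques and every $\alpha_Q$ is nonzero. The union of the family contains a vertex $v$ with fewer than $k$ neighbors in the union. Let $B$ be the set of indices of the parts that contain $v$ or one of these neighbors. Then $|B|\le k$, and every clique of the family that contains $v$ has its type in $B^a$.

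Fix such a clique $Q_0$. By Lagrange interpolation in each variable, some $g\in\mathcal P$ equals 1 at $x(Q_0)$ and 0 at all other points of $B^a$. Let $w_v=g$, and let the other polynomials of $w$ be zero. Since the types are distinct, evaluating the sum at $w$ gives $\alpha_{Q_0}=0$, a contradiction. $\square$

We count classes by recording the few informative steps of each path. Similar counts are used in online learning [2]; see also [16, Lemma 21].

**Lemma 4.** *Suppose that $G$ is $(k,a(d+1))$-sparse and that the keys are good. For $H\ge d$, every tree of height at most $H$ has at most $2N^2(2eH/d)^d$ classes.*

**Proof.** We give each object $o$ a code by following its path. We maintain a list $E$ of equations with linearly independent forms and a set $J$ of types, both initially empty. Consider a node of depth $i$ whose test has form $f$ and value $z$. If $f(w(o))\ne z$, we do nothing. Otherwise we perform both of the following operations.

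(i) If $f$ is not in the span of the forms of $E$, we add the equation $f(w)=z$ to $E$ and record the depth $i$.

(ii) If the test is a clique test whose type $x$ is not in $J$, we add $x$ to $J$ and record the bit $o(x)$.

We stop at a leaf, or after the node at which $E$ reaches size $d$.

At most $d$ depths are recorded. Every member of $J$ is the type of a clique whose form lies in the span of the forms of $E$. This span has dimension at most $d$, so Lemma 3 gives $|J|\le d$. The code of $o$ consists of the set of recorded depths and the sequence of recorded bits, padded with zeros to length $d$. The number of codes is at most
$$2^d\sum_{j\le d}\binom{\lfloor H\rfloor}{j}\le(2eH/d)^d .$$

The code determines the whole process. To see this, suppose that we know the current node, the list $E$, the set $J$ and the bits read so far. If $f$ is in the span of the forms of $E$, then $E$ tells us whether $f(w(o))=z$. If it is not, then the equality holds exactly when the current depth was recorded. When the equality fails, the test is false. When it holds, a key test is true, and a clique test returns $o(x)$, which is either already known or the next recorded bit. In each case we can update $E$ and $J$ and move to the correct child.

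Hence the objects with a given code either all stop at the same leaf or all satisfy the same $d$ independent equations. In the second case there are at most $2N^2$ of them. In both cases they meet at most $2N^2$ classes. $\square$

## 4. The hardness result

We use three known theorems.

*Short PCPs* (Dinur [5]; see [15, Theorem 6]). There are constants $\delta,\Delta>0$ and a polynomial time algorithm that maps a 3CNF formula $\psi$ with $\mu$ clauses to a 3CNF formula $\varphi$ with $\nu\le\mu(\log\mu)^{O(1)}$ variables, each occurring in at most $\Delta$ clauses. If $\psi$ is satisfiable, so is $\varphi$. Otherwise, every assignment falsifies at least $\delta\nu$ clauses of $\varphi$.

*Finner's inequality* [7]. Let $g_1,\dots,g_s$ be nonnegative functions of independent random variables, and suppose that each variable is read by at most $\ell$ of the functions. Then $\mathbb E\prod_ig_i\le\prod_i(\mathbb E\,g_i^\ell)^{1/\ell}$.

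*Pyber's theorem* [18]. A graph with $K$ vertices and average degree greater than $32\ell^2\log K$ has an $\ell$-regular subgraph.

The following lemma supplies the graphs. Its first estimate adapts Manurangsi's count of bicliques among partial assignments [15], and the idea of sampling these assignments comes from Chalermsook et al. [4]. The passage from bicliques to regular bipartite graphs is the inequality of Galvin and Tetali [8], which we derive as Lubetzky and Zhao do [14].

**Lemma 5.** *Fix $0<\eta\le1/7$. Given a formula $\varphi$ as above and an integer $r\le\nu$, one can construct, in randomized time $2^{O(\nu^{1-\eta})}$, an $r$-partite graph $G$ with $\nu\le M\le2^{O(\nu^{1-\eta})}$ vertices for which the following holds with probability $1-o(1)$. If $\varphi$ is satisfiable, then $G$ has a clique with $r$ vertices. Otherwise, $G$ is $(\lceil\nu^{7\eta}\rceil,\nu)$-sparse.*

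**Proof.** We assume that $\nu$ is large. Let $\lambda$ be the power of $1/2$ in $(\nu^{-\eta}/2,\nu^{-\eta}]$. A *sample* is a random partial assignment in which each variable is independently set to 0 with probability $\lambda$, set to 1 with probability $\lambda$, and left unset otherwise. A partial assignment falsifies a clause if it makes all its literals false. Two samples are *compatible* if neither falsifies a clause and they agree on the variables that both set.

A sample is a restriction of a given full assignment with probability $p=(1-\lambda)^\nu\ge4^{-\lambda\nu}$. Each part of $G$ has $\lceil\nu/p\rceil$ vertices, and each vertex receives an independent sample. Vertices in different parts are adjacent when their samples are compatible. Then $\nu\le M\le2\nu^2/p$, which gives the bounds on size and time.

Suppose that $\varphi$ has a satisfying assignment. With probability at least $1-re^{-\nu}$, every part contains a restriction of it. One such vertex from each part gives a clique.

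Suppose now that $\varphi$ is unsatisfiable. Put $\kappa=\delta/(3\Delta)$ and $\ell=\lceil4/(\kappa\lambda^3)\rceil=O(\nu^{3\eta})$. Draw $\ell$ left samples and $\ell$ right samples independently, and let $P$ be the probability that every left sample is compatible with every right sample. We first show that
$$P\le p^{2\ell}e^{-2\nu}.\tag{1}$$

If all these pairs are compatible, each variable obeys at least one of four rules:

* no sample sets it to 1;
* no sample sets it to 0;
* no left sample sets it;
* no right sample sets it.

Fix a rule for each variable, and let $u$ be the number of variables given one of the last two rules. Since $1-2\lambda\le(1-\lambda)^2(1-\lambda^2)$, all the rules are obeyed with probability
$$(1-\lambda)^{2\ell(\nu-u)}(1-2\lambda)^{\ell u}\le p^{2\ell}(1-\lambda^2)^{\ell u}.$$

Each of the other $\nu-u$ variables has one permitted value. These values falsify at least $\delta\nu-\Delta u$ clauses, among which we can greedily pick $y\ge(\delta\nu-\Delta u)/(3\Delta)$ clauses with disjoint sets of variables. Thus $u+y\ge\kappa\nu$. Conditioned on the rules, all entries of all samples remain independent, and each sample gives each of these variables its permitted value with probability $\lambda/(1-\lambda)\ge\lambda$. Hence each sample falsifies each picked clause with probability at least $\lambda^3$, independently. The probability that the rules are obeyed and no sample falsifies a clause is therefore at most
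$$p^{2\ell}(1-\lambda^3)^{\ell(u+y)}\le p^{2\ell}e^{-\lambda^3\ell\kappa\nu}\le p^{2\ell}e^{-4\nu}.$$
Summing over the $4^\nu$ choices of rules proves (1).

Next, let $F$ be an $\ell$-regular bipartite graph with $s$ vertices on each side, and place independent samples on its vertices. For a left vertex $i$, let $g_i$ be the probability, given the right samples, that its sample is compatible with those of its $\ell$ neighbors. Then $\mathbb E\,g_i^\ell=P$, and each right sample is read by $\ell$ of the functions $g_i$. By Finner's inequality and (1), all edges of $F$ join compatible samples with probability
$$\mathbb E\prod_ig_i\le P^{s/\ell}\le(pe^{-\nu/\ell})^{2s}.$$

For $s\le\nu$ there are at most $\nu^{\ell s}$ labeled graphs $F$, and at most $M^{2s}$ ways to place one on distinct vertices of $G$. So $G$ contains an $\ell$-regular bipartite subgraph with at most $\nu$ vertices with probability at most
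$$\sum_{s\ge1}\left(2\nu^2\,\nu^{\ell/2}\,e^{-\nu/\ell}\right)^{2s}.$$
This is $o(1)$, because $\ell^2\log\nu=o(\nu)$.

Finally, suppose that a set of at most $\nu$ vertices induces a subgraph of minimum degree at least $\nu^{7\eta}$, which exceeds $64\ell^2\log\nu$. A largest cut keeps at least half of its edges, and so gives a bipartite graph of average degree greater than $32\ell^2\log\nu$. By Pyber's theorem, this graph has an $\ell$-regular subgraph. We have just shown that this event has probability $o(1)$. $\square$

We can now prove the main theorem. The case $c=1$ is the one described in the introduction. Larger values of $c$ match the bound $O(\mathrm{OPT}^\gamma\log n)$ of Theorem 1 for every polylogarithmic bound on the optimum.

**Theorem 2.** *Assume Hypothesis H, and fix $c\ge1$ and $0<\varepsilon<1$. There is a constant $\theta>0$ such that no bounded-error randomized algorithm running in time $n^{O((\log n)^\theta)}$ distinguishes between the following cases, for instances of DTP with $m\le n$.*

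*(Yes) $\mathrm{OPT}\le(1+\varepsilon)(\log n)^c$.*

*(No) For every $\gamma\in[\varepsilon,1]$, every tree of height at most $(\log n)^{1+c\gamma-\varepsilon}$ has fewer than $n^\gamma$ classes.*

**Proof.** Let $a=\lceil8/\varepsilon\rceil$, $\eta=1/(14a^2)$ and $\theta=\eta/4$. Suppose that an algorithm $A$ distinguishes the two cases within the stated time. We decide a 3CNF formula $\psi$ with $\mu$ clauses as follows.

*Step 1:* Compute the formula $\varphi$ with $\nu$ variables. We may assume that $\nu$ is large, since otherwise we try all assignments.

*Step 2:* Construct the graph $G$ of Lemma 5 with $r=\lceil\nu^{(1-\eta/2)/a}\rceil$. Then $N=\binom ra=\Theta(\nu^{1-\eta/2})$.

*Step 3:* Construct $I(G)$ with $k=\lceil\nu^{7\eta}\rceil$ and with $q$ the least power of two that is at least $N^{c-\varepsilon/2}$. If two keys coincide, reject.

*Step 4:* Run $A$ on $I(G)$, and accept $\psi$ if $A$ answers Yes.

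We first check the conditions of Section 3. Both $r$ and $k^a$ are $O(N^{1/a})$, and in particular $q\ge r$. Since $N=o(\nu)$ and $d\le N$, we have $M\ge3N$ and $a(d+1)\le\nu$. Moreover, $\log m=O(\nu^{1-\eta})=o(N)$, so $m\le n$. Thus, with probability $1-o(1)$, the conclusion of Lemma 5 holds and, by Fact 2, the keys are good. We assume that both events occur.

If $\psi$ is satisfiable, Lemma 2 gives
$$\mathrm{OPT}\le N+O(N^{2/a+c-\varepsilon/2})\le N+O(N^{c-\varepsilon/4})\le(1+\varepsilon)N^c.$$
Since $N=\log n$, we are in the Yes case.

If $\psi$ is unsatisfiable, let $\gamma\in[\varepsilon,1]$ and $H=N^{1+c\gamma-\varepsilon}$. Then $H\ge N\ge d$, and
$$\frac{2eH}{d}\le2eN^{c\gamma-\varepsilon}\log q,\qquad d\le\frac{N}{(c-\varepsilon/2)\log N}+1 .$$
By Lemma 4, the logarithm of the number of classes of a tree of height at most $H$ is at most
$$\log(2N^2)+d\log\frac{2eH}{d}\le\left(\frac{c\gamma-\varepsilon}{c-\varepsilon/2}+o(1)\right)N\le\left(\gamma-\frac{\varepsilon}{2c}+o(1)\right)N,$$
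where the $o(1)$ term is uniform in $\gamma$. This is less than $\gamma\log n$, so we are in the No case.

The procedure therefore decides $\psi$ with bounded error. Apart from the polynomial time of Step 1, it takes time
$$2^{O(N^{1+\theta})}\le2^{O(\nu^{1-\eta/4})}\le2^{O(\mu^{1-\eta/5})},$$
contrary to Hypothesis H. $\square$

**Corollary 1.** *Assume Hypothesis H, and fix $0<\gamma<1$ and $0<\varepsilon<1$. No randomized polynomial time algorithm performs any of the following tasks with probability at least $2/3$, even on instances with $m\le n$ and $\mathrm{OPT}\le(1+\varepsilon)\log n$.*

*(a) Construct a tree of height $O((\log n)^{\gamma-\varepsilon})\cdot\mathrm{OPT}$ that identifies at least $n^\gamma$ objects, or merely has at least $n^\gamma$ classes.*

*(b) Construct a tree of height $O((\log n)^{\gamma-\varepsilon})\cdot\mathrm{OPT}$, with at most $(1-\gamma)\log n$ free questions on each path, that identifies all objects.*

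*(c) Given $H$, approximate within a factor $n^{1-\varepsilon}$ the maximum number of objects identified by a tree of height at most $H$.*

**Proof.** Apply Theorem 2 with $c=1$ and with $\varepsilon'=\min\{\varepsilon,\gamma\}/2$ in place of $\varepsilon$. We may assume that $n$ is large.

In the Yes case, an algorithm for (a) produces a tree of height at most $(\log n)^{1+\gamma-\varepsilon'}$ with at least $n^\gamma$ classes. In the No case no such tree exists. We distinguish the cases by running the algorithm for its allotted time and checking its output.

For (b), we convert the output into a tree as in (a). Let $b=\lfloor(1-\gamma)\log n\rfloor$. For each object, list its answers to the free questions on its path, and pad the list with zeros to length $b$. Some list is shared by at least $n/2^b\ge n^\gamma$ objects. For every $i$, replace the $i$th free question of each path by the branch that the $i$th entry of this list prescribes. The resulting tree uses only tests of $T$, its height is no larger, and these objects still reach different leaves.

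For (c), let $H=\lfloor(1+\varepsilon')\log n\rfloor$. In the Yes case the maximum is $n$. In the No case it is less than $n^\varepsilon$, because $H\le(\log n)^{1+\varepsilon-\varepsilon'}$. $\square$
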